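# A WEIGHT-BY-WEIGHT APPROACH TO PATH-NORM GENERALIZATION BOUNDS: SHARP COMPARISON AND FAST RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Path-norm bounds summarize a network by one number $P$ and give an error of order $P/\sqrt m$ on $m$ samples, times a factor that grows with depth. We refine these bounds for networks with entrywise weight constraints and arbitrary Lipschitz activations. First, we prove that, under any penalty acting on each weight separately, a network correlates with Gaussian noise no more than a linear model whose coefficients form the gradient of the path norm. The constant is one at every depth, and no coefficient can be lowered. Second, we deduce a localized bound in which each weight pays the smaller of two prices: its share of the path norm over $\sqrt m$, or a logarithm over $m$. If the shares decay like $k^{-a}$ and outputs are bounded, the Rademacher complexity grows only like $P^{1/(2a-1)}$, and least squares converges at rate $m^{-1+1/(2a)}$ at any width. Both exponents are optimal. Finally, we treat residual networks, Transformers and Neural ODEs. For Neural ODEs with weights that are Lipschitz in time, the rate improves from $m^{-1/2}$ to $m^{-3/4}$, and this exponent is also optimal.

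## 1 INTRODUCTION

Large networks often generalize although they have more parameters than training examples. This has led to capacity measures based on the size of the weights. One of the most studied is the path norm, the sum over all paths of the product of the absolute weights (Neyshabur et al., 2015).

Anonymous (2026) bounds the Rademacher complexity of networks in which every weight is confined to its own interval. The main feed-forward result there, Theorem 2, allows any 1-Lipschitz activation vanishing at zero. It gives the path norm of the constraints divided by $\sqrt m$, with a factor 2 for each weight on a path. Theorems 3, 6 and 8 of that paper are analogues for residual networks, Neural ODEs and Transformers.

Even without a depth factor, a bound of the form $P/\sqrt m$ has two limitations. It is linear in $P$, which is typically exponential in depth, and it cannot give a rate faster than $m^{-1/2}$. Parameter counting avoids both, but fails for very wide networks.

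We keep a separate account for each parameter $p$. Let $\ell_p$ be the total weight of the paths through $p$. Let $Rad_\tau$ be the Rademacher complexity with a quadratic offset of strength $\tau$, so that $Rad_0=Rad$. We prove

$$Rad_\tau(\mathcal F)\le\sum_p\min\Big\{\frac{\ell_p}{\sqrt m},\ \frac{\log(1+3\tau\sqrt m\,\ell_p)}{\tau m}\Big\}.\tag{1}$$

The contributions are these:

- **A Sharp Comparison Inequality:** Networks are dominated by linear models, with constant one, under all separable penalties (Theorem 1). This implies (1). It also bounds the generalization gap of any algorithm by the standard deviations of the weights it learns.
- **Beyond $P/\sqrt m$:** The case $\tau=0$ of (1) already implies Theorem 2 of Anonymous (2026). The case $\tau>0$ gives sublinear dependence on $P$ and fast rates, with matching lower bounds (Theorems 3 and 4).
- **Other Architectures:** The same inequality covers residual networks and Transformers, and gives the optimal exponent $3/4$ for Neural ODEs (Theorems 5–7).

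## 2 RELATED WORK

**Generalization bound for neural networks**

| Method | Rademacher complexity | Squared-error rate |
|---|---|---|
| Anonymous (2026), Theorem 2 | $2^{d+1}P/\sqrt m$ | $m^{-1/2}$ |
| Barron & Klusowski (2019), Gonon et al. (2024), for ReLU | $\sqrt{d+\log n}\,P/\sqrt m$ | $m^{-1/2}$ |
| Covering the parameter set ($a>3/2$) | $\Lambda^{1/(2a-2)}/\sqrt m$ | $m^{-(2a-2)/(2a-1)}$ |
| This paper ($a>1$) | $\Lambda^{1/(2a-1)}/\sqrt m$ | $m^{-(2a-1)/(2a)}$ |

Table 1: Width-free bounds at depth $d$ and input dimension $n$, for outputs in $[-1,1]$, when the $k$-th largest $\ell_p$ is at most $\Lambda k^{-a}$. The third row is what the usual Lipschitz-in-parameters argument (as in Long & Sedghi, 2020) gives from the entropy bound $(\Lambda/\delta)^{1/(a-1)}$.

Much earlier work concerns the depth factor. Golowich et al. (2018) reduced it to a square root, Sellke (2023) refined their argument, and Nakhleh & Nowak (2026) treated deep variation spaces with general activations. Theisen et al. (2019) obtained covering bounds by path sampling, and Lei & Xie (2026) gave initialization-dependent bounds for shallow networks. These bounds have rate $m^{-1/2}$ at best.

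We do not improve the depth factor of these works. At $\tau=0$ our bound is linear in depth, and the square-root bounds may be smaller there. Our gain is in the exponents of $P$ and $m$.

Several ingredients are borrowed. Offset complexity and its symmetrization are due to Liang et al. (2015). Cutting a class into cells, and adding their entropy to the complexity of one cell, appears in Rakhlin et al. (2017) and Mourtada (2023). Coordinatewise trade-offs are classical for linear models on boxes (Donoho et al., 1990). Our product rule (Lemma 5) is related to the inequality of Chevet (1978) and the chain rule of Maurer (2016). Its penalized form with constant one is, to our knowledge, new.

**Generalization bound for Neural ODE**

Marion (2023) covers the set of Lipschitz weight trajectories. Its entropy is of order $1/\delta$, which corresponds to a squared-error rate of $m^{-2/3}$. Anonymous (2026) obtains $m^{-1/2}$ from a differential comparison system. We use that paper's Euler limit and reach $m^{-3/4}$.

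**Generalization bound for transformer**

Edelman et al. (2022) and Trauger & Tewari (2024) prove bounds of rate $m^{-1/2}$, up to logarithms, under matrix-norm constraints. Their dependence on sequence length is better than ours. We keep the entrywise constraints of Anonymous (2026) and prove (1) in that setting.

## 3 PATH-NORM BASED RADEMACHER COMPLEXITY

### 3.1 PRELIMINARIES

For $u\in\mathbb R^N$ put
$$\|u\|^2=\frac1N\sum_iu_i^2,\qquad G(u)=\frac1{\sqrt N}\sum_i\gamma_iu_i .$$
Here $\gamma,\gamma_i$ are independent standard Gaussians, so $G(u)$ has variance $\|u\|^2$. The $\varepsilon_i$ are independent uniform signs. We identify a function with its values on the sample $x_1,\dots,x_m$. For $\tau\ge0$ define
$$Rad_\tau(\mathcal F)=\sup_{f_0\in\mathbb R^m}\mathbb E\sup_{f\in\mathcal F}\Big[\frac1m\sum_i\varepsilon_i(f-f_0)(x_i)-\tau\|f-f_0\|^2\Big].$$

An expected supremum over an infinite set is the supremum of the corresponding expectations over finite subsets. We may therefore assume in proofs that index sets are finite.

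Writing $\gamma_i=\varepsilon_i|\gamma_i|$ and applying Jensen's inequality gives, for any family $h_\theta\in\mathbb R^m$ and any function $\Psi$,
$$\mathbb E\sup_\theta\Big[\frac1m\sum_i\varepsilon_ih_{\theta,i}-\Psi(\theta)\Big]\le\mathbb E\sup_\theta\Big[\sqrt{\tfrac{\pi}{2m}}\,G(h_\theta)-\Psi(\theta)\Big].\tag{2}$$

### 3.2 PATH NORM

There are finitely many scalar parameters $\theta_p$, with *envelopes* $A_p\ge 0$. Let $\Theta$ be any nonempty subset of $\prod_p[-A_p,A_p]$. A *node* is a map $h:\Theta\to\mathbb R^N$ built by finitely many uses of the following rules. Each rule also assigns a *sensitivity vector* $s(h)=(s_p(h))_p$.

- **(R0)** A constant map has $s=0$. The scalar map $\theta\mapsto\theta_p$ has $s$ equal to the $p$-th unit vector.
- **(R1)** A sum has $s(h_1+h_2)=s(h_1)+s(h_2)$.
- **(R2)** Suppose $a_j\ge0$ and $\|h(\theta)-h(\theta')\|^2\le\sum_ja_j^2\|h_j(\theta)-h_j(\theta')\|^2$ on $\Theta$. Then $h$ is a node with $s(h)=\sum_ja_js(h_j)$.
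- **(R3)** Suppose $\alpha$ is a scalar node, and $|\alpha|\le A$ and $\|h\|\le r$ on $\Theta$. Then $s(\alpha h)=A\,s(h)+r\,s(\alpha)$.

Nodes and parameters may be reused freely. Rule (R2) includes multiplication by constants, Lipschitz activations, clipping and Lipschitz losses. For the output node we write $s_p$, and call $\ell_p=A_ps_p$ the *path mass* of $p$. For the networks of Section 4, $s$ is the gradient of the path norm.

### 3.3 LEMMA

The first three lemmas are known.

**Lemma 1** (Sudakov–Fernique; Adler & Taylor, 2007, Theorem 2.2.3). *Let $X,Y$ be Gaussian vectors with $\mathbb EX_i=\mathbb EY_i$ and $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$. Then $\mathbb E\max X_i\le\mathbb E\max Y_i$.*

**Lemma 2** (Vitale, 1996, after McMullen, 1991). *Every centered Gaussian vector satisfies*
$$\mathbb E\exp\max_i\big(X_i-\tfrac12\mathbb EX_i^2\big)\le\exp\big(\mathbb E\max_iX_i\big).$$

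**Lemma 3** (after Cirel'son et al., 1976). *Let $X$ be an $r$-Lipschitz function, for the usual Euclidean norm, of a standard Gaussian vector. If $\mathbb EX\le0$, then $\mathbb E\phi(X)\le\mathbb E\phi(r\gamma)$ for every convex nondecreasing $\phi$.*

We propagate a function on $\Theta$ through the network, where the usual peeling argument propagates a number. Say that $\Psi:\Theta\to\mathbb R$ *dominates* $h$ if
$$\mathbb E\sup_{\theta\in\Theta}[G(h(\theta))-\Psi(\theta)]\le0.$$

**Lemma 4.** *Suppose each $\Psi_j$ dominates $h_j$. Then $\Psi_1+\Psi_2$ dominates $h_1+h_2$. In the situation of (R2), $\sum_ja_j\Psi_j$ dominates $h$.*

**Lemma 5** (Product rule). *In the situation of (R3), suppose $\Psi_h$ dominates $h$ and $\Psi_\alpha$ dominates $\alpha$. Then $A\Psi_h+r\Psi_\alpha$ dominates $\alpha h$.*

### 3.4 MAIN INEQUALITIES

**Theorem 1** (Comparison with a linear model). *Let $h$ be a node. Let each $\psi_p:[-A_p,A_p]\to\mathbb R\cup\{+\infty\}$ be bounded below and not identically $+\infty$. Then*
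$$\mathbb E\sup_{\theta\in\Theta}\Big[G(h(\theta))-\sum_p\psi_p(\theta_p)\Big]\le\sum_p\mathbb E\sup_{|t|\le A_p}\big[s_p\gamma t-\psi_p(t)\big].\tag{3}$$

Equality holds for the linear model $h=\sum_p\theta_pu_p$ on the full box, with $s_p=\|u_p\|$.

**Remark 1.** Inequality (3) does not follow from $h$ being $s_p$-Lipschitz in each $\theta_p$. Take a code $\mathcal C\subset\{\pm1\}^k$ with at least $e^{k/8}$ words at Hamming distance at least $k/4$, and orthonormal vectors $u_c$. The map
$$\theta\mapsto\sum_{c\in\mathcal C}(1-4\|\theta-c\|_1/k)_+\,u_c$$
is $(4/k)$-Lipschitz in each coordinate of $[-1,1]^k$. With zero penalties, the right side of (3) would be at most 4, while the left side has order at least $\sqrt k$. So the network structure is essential.

**Theorem 2** (Weight-by-weight bound). *Let $\mathcal F=h(\Theta)$ for a node $h$ with values in $\mathbb R^m$. Then (1) holds for all $\tau>0$, and $Rad(\mathcal F)\le\sum_p\ell_p/\sqrt m$.*

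In the two corollaries the data are i.i.d., and one vector $s$ is assumed valid for every possible sample.

**Corollary 1.** *Suppose the labels and all functions in $\mathcal F$ take values in $[-M,M]$. Let $f^*(x)=\mathbb E[Y\mid X=x]$, and let $\hat f$ minimize the empirical squared error over $\mathcal F$. Then*
$$\mathbb E\|\hat f-f^*\|_{L^2}^2\le3\inf_{f\in\mathcal F}\|f-f^*\|_{L^2}^2+24M\,\mathbb E\,Rad_{1/(12M)}(\mathcal F).\tag{4}$$
*Suppose also that the $k$-th largest path mass is at most $\Lambda k^{-a}$, with $a>1$. Then the last term of (4) is at most $C_aM^2(\Lambda/M)^{1/a}m^{-1+1/(2a)}$, and*
$$Rad(\mathcal F)\le C_aM(\Lambda/M)^{1/(2a-1)}/\sqrt m .$$

**Corollary 2.** *Suppose the loss is integrable and 1-Lipschitz in the prediction. For any learning algorithm with output $\hat\theta\in\Theta$, the expected risk minus the expected empirical risk is at most*
$$\sqrt{2\pi/m}\ \sum_ps_p\sqrt{\operatorname{Var}\hat\theta_p}.$$

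All proofs are in Appendix A.

## 4 ANALYSIS ON FEED FORWARD NEURAL NETWORKS

Let $g$ be 1-Lipschitz with $g(0)=0$, and let the inputs satisfy $|x|\le R$ entrywise. Let $Neural$ consist of the scalar-valued networks
$$f_d\circ g\circ\cdots\circ g\circ f_0,\qquad f_k(z)=W_kz+b_k,\qquad |W_k|\le A_k,\quad|b_k|\le B_k .$$
Its path norm is
$$P=F_d\circ\cdots\circ F_0(R),\qquad F_k(z)=A_kz+B_k .$$
As a polynomial in the envelopes, $P$ has one monomial for each path from an input or a bias to the output.

**Theorem 3.** *Theorems 1 and 2 hold for $Neural$ with $s_p=\partial P/\partial A_p$. Thus $\ell_p$ is the total weight of the paths through $p$. For ReLU and any envelopes, no $s_p$ with $A_p>0$ can be decreased while keeping (3) valid for all samples and penalties.*

A path containing $k$ weights is counted at most $k+1$ times in $\sum_p\ell_p$. Theorem 2 of Anonymous (2026) counts it $2^k$ times, so that theorem follows from the case $\tau=0$.

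We next examine optimality for $\tau>0$. Let $\mathfrak M_m$ be the infimum over estimators of the worst-case value of $\mathbb E\|\hat f-f^*\|_{L^2}^2$. The worst case is over distributions with $|X|\le R$, $|Y|\le M$ and $f^*$ in the class.

**Proposition 1.** *Let $g$ be ReLU, and let $P_j$ be the total weight of the paths starting at input $j$. Suppose $M\ge2P$, put $\eta=M/(2\sqrt m)$, and suppose $\sum_jP_j\ge\eta>0$. Then*
$$\mathfrak M_m\ge\frac1{384}\sum_j\min\{\eta P_j,\eta^2\}.$$

For a linear model without bias, the $P_j$ are exactly the path masses. Under these hypotheses, the risk bound given by (1) and (4) is therefore optimal as a function of the masses, up to the logarithm. The next theorem gives deep families for which no logarithm is lost.

**Theorem 4.** *Fix $a>1$, $d\ge1$, $\lambda>0$ and a probability vector $(\mu_u)$ of any finite length. Consider ReLU networks without biases, with input dimension at least $m$, $R=\mathbf 1$, and envelopes*
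$$(A_0)_{vj}=j^{-a},\qquad(A_k)_{vu}=\lambda\mu_u\quad(1\le k\le d).$$
*Put $D=(d+1)\big(\sum_u\mu_u^{1/a}\big)^2$.*

*(i) If $\lambda^d\ge4$ and outputs are clipped to $[-1,1]$, then*
$$c_a\min\Big\{1,\frac{P^{1/(2a-1)}}{\sqrt m}\Big\}\le\sup_{x_1,\dots,x_m}Rad\le C_aD\min\Big\{1,\frac{P^{1/(2a-1)}}{\sqrt m}\Big\}.$$

*(ii) For the unclipped class with $M=2P$,*
$$c_aP^2m^{-1+1/(2a)}\le\mathfrak M_m\le C_aD\,P^2m^{-1+1/(2a)}.$$

**Remark 2.** If $\mu_u\propto u^{-b}$ with $b>a$, then $D=O(d)$ uniformly in the width, while $P$ has order $\lambda^d$. For $\lambda>1$, the quantity $P/\sqrt m$ then overestimates the complexity in (i) by a factor exponential in depth.

### 4.1 RESIDUAL NEURAL NETWORKS

Consider blocks $z\mapsto z+g(W_kz+b_k)$ followed by the selection of one coordinate. Define $P$ as the same coordinate of the composition of the maps $F_k(z)=(I+A_k)z+B_k$, applied to $R$.

**Proposition 2.** *Theorems 1 and 2 hold for this class with $s_p=\partial P/\partial A_p$, also when parameters are shared between blocks.*

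At $\tau=0$, a path using $k$ parameters is counted $k$ times. The corresponding factor in Theorem 3 of Anonymous (2026) is $(3/2)^k$.

## 5 ANALYSIS ON NEURAL ODE

Fix $w\in\mathbb R^n$ and an activation $g$ as above. Let $\mathcal F$ consist of the maps $x\mapsto w^Ty(1)$, where
$$y'=g(W(t)y+b(t)),\qquad y(0)=x,\qquad|W(t)|\le A(t),\quad|b(t)|\le B(t).$$
All four coefficient functions are continuous, and $|x|\le R$. We use the comparison system and its adjoint:
$$r'=Ar+B,\quad r(0)=R,\qquad\qquad q'=-A^Tq,\quad q(1)=|w|.$$
Treat the bias as column $j=0$, with $A_{i0}=B_i$ and $r_0\equiv1$. Put $\rho_{ij}=q_i(0)r_j(1)$.

**Theorem 5.** *We have*
$$Rad(\mathcal F)\le \frac1{\sqrt m}\int_0^1q^T(Ar+B)\,dt.$$
*If every entry of $W$ and $b$ is also required to be $C_W$-Lipschitz in $t$, then for $\tau>0$,*
$$Rad_\tau(\mathcal F)\le\frac1{\tau m}\sum_{i=1}^n\sum_{j=0}^n\Big[\log\big(1+3\tau\sqrt m\,A_{ij}(0)\rho_{ij}\big)+\pi\sqrt{3\tau\sqrt m\,C_W\rho_{ij}}\Big].$$
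*In particular, the last term of (4) is $O(m^{-3/4})$.*

Theorem 6 of Anonymous (2026) already assumes Lipschitz continuity in time, so the faster rate holds for the same class.

**Theorem 6.** *Let all entries of $A,B,R$ equal 1. Let $C_W=1$, let $w$ select the last coordinate, and fix $M\ge2$.*

*(i) In dimension $n=2$, for each $m$ there is a 1-Lipschitz $g$ with $g(0)=0$ such that $\mathfrak M_m\ge c\,m^{-3/4}$.*

*(ii) For ReLU in dimension $n\ge3$, we have $\mathfrak M_m\ge c_n\,m^{-\frac34-\frac{3}{4(n+1)}}$.*

Thus the rate is exact over Lipschitz activations. For ReLU, no exponent larger than $3/4$ is valid in all dimensions.

## 6 ANALYSIS ON ATTENTION BLOCK AND TRANSFORMER

Let the $n$ rows of $Z$ be tokens. Each block performs
$$Z\leftarrow Z+\operatorname{softmax}\Big(\frac{ZW_Q(ZW_K)^T}{\sqrt{d_k}}\Big)ZW_VW_O,\qquad Z\leftarrow Z+g(ZW_1+b_1)W_2+b_2 .$$
The envelopes are $Q,K,V,O,Y_1,Y_2,B_1,B_2$, and may vary between blocks. The output is the token average of $Zw$ for a fixed $w$.

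As in Anonymous (2026), we restrict to parameters for which queries, keys and values are bounded. Let the row vectors $\bar q,\bar k,\bar v$ bound them entrywise at every token of the sample. Put
$$\chi=\min\{n,\ \exp(2\bar q\bar k^T/\sqrt{d_k})\}.$$

Fix a parameter $p$. A dotted envelope, such as $\dot Q$, keeps the entry belonging to $p$, if there is one, and is zero elsewhere. Start with $z=0$ and a row vector $r$ bounding the input tokens. For each block perform, in order,
$$\begin{aligned}
z&\leftarrow z+\Big[\sqrt{2\chi}\,(zV+r\dot V)+2\sqrt{\chi/d_k}\,\big((zQ+r\dot Q)\bar k^T+(zK+r\dot K)\bar q^T\big)\bar v\Big]O+\bar v\dot O,\\
r&\leftarrow r+\bar vO,\\
z&\leftarrow z+(zY_1+r\dot Y_1+\dot B_1)Y_2+(rY_1+B_1)\dot Y_2+\dot B_2,\\
r&\leftarrow r+(rY_1+B_1)Y_2+B_2 .
\end{aligned}$$

**Theorem 7.** *At every depth, Theorem 2 holds for this Transformer class with $\ell_p=z|w|$, where $z$ is the final vector.*

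The attention step costs at most order $\sqrt n$ per block. The operator in Theorem 8 of Anonymous (2026) costs order $n$ on values and $n^2$ on scores. Reading a single output token instead of the average multiplies our masses by $\sqrt n$, once.

## 7 CONCLUSION

The gradient of the path norm controls a network under every separable penalty, with sharp coefficients. This yields one inequality that contains both a path-norm bound and a parameter-counting bound, and attains optimal exponents between the two regimes. We have not shown that (1) is tight for every deep architecture. We have also not determined the exact Neural ODE exponent for ReLU in a fixed dimension.

## A PROOF

**Proof of Lemma 3.** Realize the Gaussian vector as Brownian motion at time 1. The martingale $\mathbb E[X\mid\mathcal F_t]$ has quadratic variation at most $r^2$, because the heat semigroup preserves Lipschitz constants. By the Dambis–Dubins–Schwarz theorem, $X-\mathbb EX$ has the law of $\beta_T$, for a Brownian motion $\beta$ and a stopping time $T\le r^2$. Monotonicity of $\phi$, optional stopping and Jensen's inequality give
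$$\mathbb E\phi(X)\le\mathbb E\phi(\beta_T)\le\mathbb E\phi(\beta_{r^2}).\qquad\square$$

**Proof of Lemma 4.** The first claim is subadditivity of the supremum.

For the second, let $G_j$ be independent Gaussian functionals on the respective spaces. The increments of $G(h(\theta))$ have variance at most those of $\sum_ja_jG_j(h_j(\theta))$. Subtract the same function $\sum_ja_j\Psi_j$ from both processes. Lemma 1 and subadditivity give
$$\mathbb E\sup\Big[G(h)-\sum_ja_j\Psi_j\Big]\le\sum_ja_j\,\mathbb E\sup[G_j(h_j)-\Psi_j]\le0.\qquad\square$$

**Proof of Lemma 5.** Restricting the supremum to one point shows that $\Psi_h\ge0$. Define
$$X_\pm=\max_\theta[\pm G(h(\theta))-\Psi_h(\theta)].$$
Both are $r$-Lipschitz functions of the Gaussian vector, and both have nonpositive mean. Define also
$$\Phi_+(x)=\max_{\theta:\,\alpha(\theta)\ge0}[\alpha(\theta)x-r\Psi_\alpha(\theta)],\qquad\Phi_-(x)=\max_{\theta:\,\alpha(\theta)<0}[|\alpha(\theta)|x-r\Psi_\alpha(\theta)].$$
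These functions are convex and nondecreasing. Since $A\Psi_h\ge|\alpha|\Psi_h$,
$$\max_\theta[\alpha G(h)-A\Psi_h-r\Psi_\alpha]\le\max\{\Phi_+(X_+),\Phi_-(X_-)\}.$$
We claim that
$$\mathbb E\max\{\Phi_+(X_+),\Phi_-(X_-)\}\le\mathbb E\max\{\Phi_+(r\gamma),\Phi_-(-r\gamma)\}.\tag{5}$$
The right side equals $r\,\mathbb E\max_\theta[\alpha\gamma-\Psi_\alpha]\le0$, so (5) proves the lemma.

If either index set is empty, (5) is Lemma 3. Otherwise $\Phi_+(x)-\Phi_-(-x)$ increases continuously from $-\infty$ to $+\infty$. Let $c$ be the common value of $\Phi_+(x)$ and $\Phi_-(-x)$ at its zero. At every $x$, one of these two numbers is at least $c$ and the other is at most $c$. Hence
$$\max\{\Phi_+(x),\Phi_-(-x)\}=c+(\Phi_+(x)-c)_++(\Phi_-(-x)-c)_+ .\tag{6}$$
Whatever the joint law of $X_+$ and $X_-$, we have pointwise
$$\max\{\Phi_+(X_+),\Phi_-(X_-)\}\le c+(\Phi_+(X_+)-c)_++(\Phi_-(X_-)-c)_+ .$$
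Take expectations and apply Lemma 3 to each positive part. The symmetry of $\gamma$ and (6) then give (5). $\square$

**Proof of Theorem 1.** We may assume that $\Theta$ is finite and that all penalties are finite on it. Let $c_p$ be the $p$-th summand on the right of (3), which is finite.

If $s_p>0$, put $\Psi_p(\theta)=(\psi_p(\theta_p)+c_p)/s_p$. By the definition of $c_p$, this function dominates the node $\theta_p$.

If $s_p=0$, put $\Psi_p=A_p$, which also dominates $\theta_p$. In this case $\psi_p+c_p\ge0=s_p\Psi_p$.

By Lemmas 4 and 5 and induction over the construction, $\sum_ps_p(h')\Psi_p$ dominates each intermediate node $h'$, and finally $h$ itself. Therefore the larger function $\sum_p(\psi_p+c_p)$ dominates $h$. This is (3). $\square$

**Proof of Theorem 2.** Split $[-A_p,A_p]$ into $n_p$ equal intervals. This divides $\Theta$ into at most $\prod_pn_p$ nonempty cells. For a cell $\Theta'$, apply Theorem 1 with penalties equal to zero on the chosen intervals and $+\infty$ elsewhere. We obtain
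$$\mathbb E\sup_{\Theta'}G(h)\le\sqrt{2/\pi}\,\sum_p\ell_p/n_p.\tag{7}$$
Taking all $n_p=1$ and using (2) proves the claim for $\tau=0$.

Now let $\tau>0$ and fix $f_0$. Put $u=h-f_0$, $t=\tau\sqrt m$ and $\lambda=t\sqrt{\pi/2}$. Translation by $f_0$ does not change the left side of (7). Lemma 2 therefore gives, for each cell,
$$\mathbb E\exp\sup_{\Theta'}\big[\lambda G(u)-\tfrac12\lambda^2\|u\|^2\big]\le\exp\Big(\sum_pt\ell_p/n_p\Big).$$
Sum over the cells and apply Jensen's inequality. Since $\lambda^2/2\le t^2$,
$$\mathbb E\sup_\Theta\big[\lambda G(u)-t^2\|u\|^2\big]\le\sum_p\big(\log n_p+t\ell_p/n_p\big).$$
Divide by $\tau m$. Because $\lambda/(\tau m)=\sqrt{\pi/(2m)}$ and $t^2/(\tau m)=\tau$, inequality (2) yields
$$Rad_\tau(\mathcal F)\le\frac1{\tau m}\sum_p\big(\log n_p+t\ell_p/n_p\big).$$

It remains to check that, for $x\ge0$,
$$\min_{n\ge1}(\log n+x/n)\le\min\{x,\log(1+3x)\}.$$
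The choice $n=1$ gives $x$. For the other bound, choose $n$ with $x\in[n-1,n]$. By convexity it suffices to verify $ne^{x/n}\le1+3x$ at the two endpoints. This is clear at $x=n$, and at $x=0$ when $n=1$. For $n\ge2$,
$$ne^{1-1/n}\le e\big(n-1+\tfrac1{2n}\big)\le1+3(n-1).\qquad\square$$

**Proof of Corollary 1.** Inequality (4) holds for any bounded class, by the symmetrization of Liang et al. (2015). Put $u=f-f^*$ and $\xi=Y-f^*(X)$. Let $\mathsf P$ and $\mathsf P_m$ denote the population and empirical means. The empirical excess loss is $\Delta(f)=\mathsf P_mu^2-2\mathsf P_m\xi u$, and $\mathbb E\Delta(\hat f)\le\inf_f\mathsf Pu^2$. We have
$$\mathsf Pu^2-3\Delta(f)=(\mathsf Pu^2-2\mathsf P_mu^2)+(6\mathsf P_m\xi u-\mathsf P_mu^2).$$

For the first bracket, Jensen's inequality lets us replace $\mathsf P$ by the mean $\mathsf P'_m$ of an independent sample. Write
$$\mathsf P'_m-2\mathsf P_m=\tfrac32(\mathsf P'_m-\mathsf P_m)-\tfrac12(\mathsf P'_m+\mathsf P_m).$$
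Randomly swapping corresponding observations bounds the expected supremum by
$$\mathbb E\sup_f\frac1m\sum_i(3\varepsilon_iu_i^2-u_i^2).$$
The Rademacher contraction inequality remains valid with an arbitrary term independent of the signs added inside the supremum (Meir & Zhang, 2003). Since squaring is $4M$-Lipschitz on $[-2M,2M]$, the last display is at most
$$\mathbb E\sup_f\frac1m\sum_i(12M\varepsilon_iu_i-u_i^2)\le12M\,\mathbb E\,Rad_{1/(12M)}(\mathcal F).$$

For the second bracket, condition on the inputs. The $\xi_i$ are independent, centered and in $[-2M,2M]$. By convexity, replacing each by $2M\varepsilon_i$ can only increase the expected supremum. This gives the same bound, and (4) follows.

Under the decay assumption, for $t=\tau\sqrt m$,
$$\sum_p\log(1+3t\ell_p)\le\int_0^\infty\log(1+3t\Lambda y^{-a})\,dy=\frac{\pi(3t\Lambda)^{1/a}}{\sin(\pi/a)}.\tag{8}$$
Taking $\tau=1/(12M)$ in (1) gives the risk bound. Finally,
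$$Rad\le\tau M^2+Rad_\tau\le m^{-1/2}\big[tM^2+C_a(t\Lambda)^{1/a}/t\big].$$
Choose $t=M^{-1}(\Lambda/M)^{1/(2a-1)}$. $\square$

**Proof of Corollary 2.** By (R2), the vector of losses is a node with sensitivity $s$. Put $\bar\theta_p=\mathbb E\hat\theta_p$. For $\sigma_p>0$ define the deterministic function
$$\Psi(\theta)=\sum_ps_p\Big[\frac{(\theta_p-\bar\theta_p)^2}{2\sigma_p}+\frac{\sigma_p}2\Big].$$
We have $\mathbb E\sup_{t\in\mathbb R}[\gamma t-(t-\bar\theta_p)^2/(2\sigma_p)]=\sigma_p/2$. By Theorem 1, $\Psi$ therefore dominates the loss vector on every sample.

Let $c=\sqrt{\pi/(2m)}$. Symmetrization, with $c\Psi$ assigned to each of the two samples, and (2) give
$$\mathbb E\sup_\theta\big[(\mathsf P-\mathsf P_m)\,\mathrm{loss}_\theta-2c\Psi(\theta)\big]\le0.$$
Evaluate at $\hat\theta$ and let $\sigma_p^2\downarrow\operatorname{Var}\hat\theta_p$. $\square$

**Proof of Theorem 3 and Proposition 2.** For each neuron $h$, let $r_h$ be the corresponding coordinate of the comparison system started at $R$. We show by induction that $\|h\|\le r_h$ and $s(h)=\nabla r_h$, where the gradient is taken in the envelopes.

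Both claims hold for inputs, and for the constant 1 that carries the biases. For a weighted edge, (R3) gives
$$s(\theta_ph)=A_p\nabla r_h+r_h\nabla A_p=\nabla(A_pr_h).$$
Sums, including skip connections, preserve the claims by (R1). Activations preserve them by (R2) and $|g(x)|\le|x|$. Nothing here requires a parameter to occur only once.

For sharpness, take every sample point equal to $R$. Use the penalties to fix all other parameters at their envelopes and to restrict $\theta_p$ to $[0,A_p]$. All preactivations are then nonnegative, so the output is $P-s_p(A_p-\theta_p)$. The left side of (3) is $s_pA_p\mathbb E\gamma_+$. With a coefficient $s'_p$, the right side is $s'_pA_p\mathbb E\gamma_+$. Hence $s'_p\ge s_p$. $\square$

The risk lower bounds use a standard form of Assouad's argument.

**Lemma 6.** *Suppose the class contains functions that agree, on the support of the input distribution, with*
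$$f_\omega=f_0+\eta\sum_{k=1}^J\omega_k\varphi_k,\qquad\omega\in\{0,1\}^J.$$
*Suppose $|f_\omega|\le M/2$, $|\varphi_k|\le1$, $0<\eta\le M/(2\sqrt m)$, and $\|\sum_kc_k\varphi_k\|_{L^2}^2\ge\frac18\sum_kc_k^2$ for all $c$. Then $\mathfrak M_m\ge J\eta^2/128$.*

*Proof.* Let $Y\in\{\pm M\}$ have conditional mean $f_\omega$. Bound the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence. For neighboring $\omega$, the divergence between the samples is then at most $m\eta^2/(\frac34M^2)\le\frac13$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Under the uniform prior, every estimate of a bit therefore errs with probability at least $\frac14$.

Given $\hat f$, let $f_{\hat\omega}$ be a nearest member of the family. Then
$$\|\hat f-f_\omega\|_{L^2}^2\ge\tfrac14\|f_{\hat\omega}-f_\omega\|_{L^2}^2\ge\tfrac{\eta^2}{32}\,\#\{k:\hat\omega_k\ne\omega_k\}.$$
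Take expectations. $\square$

**Proof of Proposition 1.** Group the inputs greedily so that the numbers $\min(P_j,\eta)$ sum to a value in $[\eta,2\eta)$ in each group. The leftover sum is less than $\eta$. There are $J\ge1$ groups, and $\sum_j\min(P_j,\eta)\le3J\eta$.

Let $z_k$ be independent and uniform on $\{0,1\}$. Set $x_j=R_jz_k$ for $j$ in group $k$, and set the leftover inputs to zero. For $j$ in group $k$, set the weights leaving input $j$ to their envelopes times
$$\omega_k\,\eta\Big/\sum_{j'\text{ in group }k}P_{j'}\ \le1.$$
Set all later weights to their envelopes and all biases to zero. Every ReLU acts as the identity, so the network computes $\eta\sum_k\omega_kz_k$, which lies in $[0,P]$.

Since $\operatorname{Var}(\sum c_kz_k)=\frac14\sum c_k^2$, Lemma 6 applies and gives the claim. $\square$

**Proof of Theorem 4.** Here $P=\lambda^d\sum_jj^{-a}$, so $\lambda^d\le P\le\zeta(a)\lambda^d$. The path masses are:

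- $\lambda^d\mu_vj^{-a}$ in the first layer;
- $P\mu_u\mu_v$ in intermediate layers;
- $P\mu_u$ in the last layer.

For $x>0$, at most $\sum_v(P\mu_v/x)^{1/a}$ first-layer masses are at least $x$. In each other layer, the count is at most the sum of $(\ell_p/x)^{1/a}$ over that layer. The total count is thus at most $D(P/x)^{1/a}$. So Corollary 1 applies with $\Lambda=D^aP$. Since $a/(2a-1)\le1$, it gives both upper bounds.

For the lower bound in (ii), apply Proposition 1 with $P_j=\lambda^dj^{-a}$ and $\eta=P/\sqrt m$. Each $j\le m^{1/(2a)}$ contributes at least $P\lambda^d/m$ to the sum.

For the lower bound in (i), we truncate orthogonal coefficients, as in Lyubarskii & Vershynin (2010). Let $N$ be the largest power of two not exceeding $\min\{m,(\lambda^d/4)^{2/(2a-1)}\}$. Make all first-layer rows equal, and set later weights to their envelopes. Since $\lambda^dN^{-a}\ge4/\sqrt N$, the class contains
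$$x\mapsto\phi\Big(\sum_{j\le N}c_jx_j\Big)\quad\text{whenever all }|c_j|\le4/\sqrt N,\qquad\phi(y)=\min(y_+,1).$$

Let $H$ be an $N\times N$ Hadamard matrix. Form the sample by repeating each row, padded with zeros, $\lfloor m/N\rfloor$ times. Set the remaining sample points to zero. Let $S_i$ be the sum of the Rademacher signs attached to row $i$. Put $\sigma_i=\operatorname{sign}S_i$, breaking ties by fair coins. Then $\sigma$ is uniform and independent of $(|S_i|)_i$.

Put $u=H^T\sigma/\sqrt N$, clip its entries to $[-4,4]$ to obtain $\bar u$, and take $c=\bar u/\sqrt N$. We have $|u_j-\bar u_j|\le u_j^2/16$ and $\mathbb Eu_j^4\le3$. By orthogonality,
$$\mathbb E\sum_i((Hc)_i-\sigma_i)^2\le3N/256.$$
Cauchy–Schwarz then gives $\mathbb E\sum_i|(Hc)_i-\sigma_i|\le N/8$. Since $\phi$ is 1-Lipschitz and $\phi(\sigma_i)=(1+\sigma_i)/2$,
$$Rad\ge\frac Nm\Big(\frac12-\frac18\Big)\mathbb E|S_1|\ge\frac3{16}\sqrt{\frac Nm}.$$
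The last step is Khintchine's inequality. The choice of $N$ completes the proof. $\square$

**Proof of Theorem 5.** It suffices to treat a finite subclass. Its Euler approximations with $T=2^K$ steps converge at every sample point. For each fixed $f_0$, the expected supremum in the definition of $Rad_\tau$ therefore converges too. We bound the discretized class and let $T\to\infty$.

Write $t_\nu=\nu/T$ and define
$$r^{\nu+1}=r^\nu+\tfrac1T\big(A(t_\nu)r^\nu+B(t_\nu)\big),\qquad r^0=R,$$
$$q^\nu=\big(I+\tfrac1TA(t_\nu)\big)^{\top}q^{\nu+1},\qquad q^\nu=|w|\ \text{ at }\nu=T.$$
The Euler state at step $\nu$ is bounded entrywise by $r^\nu$. Applying (R1)–(R3) at each step and unrolling gives
$$s(\text{output})=\frac1T\sum_{\nu<T}\sum_{i,j}q_i^{\nu+1}r_j^\nu\;s\big(W_{ij}(t_\nu)\big),\tag{9}$$
where $W_{i0}=b_i$ and $r_0^\nu=1$.

For the first claim, take the values $W_{ij}(t_\nu)$ as the parameters. By (9), $\sum_p\ell_p$ converges to the stated integral. Apply Theorem 2.

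For the second claim, use Faber–Schauder coefficients as parameters. Each entry $u=W_{ij}$ satisfies, at the grid points,
$$u(t)=u(0)+(u(1)-u(0))\,t+\sum_{k<K}\sum_{l<2^k}c_{kl}\Delta_{kl}(t).$$
Here $\Delta_{kl}$ is the tent of height one on $[l2^{-k},(l+1)2^{-k}]$. The coefficient $c_{kl}$ is the value of $u$ at the midpoint of this interval minus the average of its endpoint values. Hence $|c_{kl}|\le C_W2^{-k-1}$. The grid average of $\Delta_{kl}$ is exactly $2^{-k-1}$. The constraints $|W_{ij}(t_\nu)|\le A_{ij}(t_\nu)$ remain part of the definition of $\Theta$, so (9) still applies.

The sequence $q^\nu$ decreases and $r^\nu$ increases. Thus $q_i^{\nu+1}r_j^\nu\le\tilde\rho_{ij}$, where $\tilde\rho_{ij}$ is the product of the first $q_i$ and the last $r_j$. Moreover $\tilde\rho_{ij}\to\rho_{ij}$. By (9), the path masses are at most:

- $A_{ij}(0)\tilde\rho_{ij}$ for the constant term;
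- $C_W\tilde\rho_{ij}/2$ for the linear term;
- $C_W\tilde\rho_{ij}4^{-k-1}$ for $c_{kl}$.

Give the linear term index $\iota=1$, and give $c_{kl}$ index $\iota=2^k+l+1\le2^{k+1}$. The mass with index $\iota$ is then at most $C_W\tilde\rho_{ij}\iota^{-2}$. Apply (1), and use (8) with $a=2$ for each entry. Letting $T\to\infty$ proves the theorem. $\square$

**Proof of Theorem 6.** In both parts, only the last row of $(W,b)$ is nonzero, and the last state coordinate starts at zero. For an interval $I$, let $\operatorname{tent}_I(t)$ be the distance from $t$ to the complement of $I$. This function is 1-Lipschitz, with height $|I|/2$ and integral $|I|^2/4$.

*(i)* Choose an odd prime $N$ with $m^{1/4}\le N\le Cm^{1/4}$, and let $\chi$ be the Legendre symbol modulo $N$. Define $g(0)=0$ and $g'=\chi(k)$ on $(k/N,(k+1)/N)$ for every integer $k$. Then $g$ is 1-Lipschitz and 1-periodic, so $|g|\le1$.

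Let $x=(i/N,0)$ with $i$ uniform on $\{0,\dots,N-1\}$. Set $W_{21}=1$, $W_{22}=0$ and $J=(N-1)/2$. For $0\le k<J$ put
$$b_2(t)=k/N+\omega_k\operatorname{tent}_{I_k}(t)\quad\text{on }I_k=[2k/N,(2k+1)/N].$$
Interpolate linearly between these intervals, and keep $b_2$ constant after the last one. This function is admissible, and its values outside the $I_k$ do not depend on $\omega$.

During $I_k$, the argument of $g$ stays in a piece of slope $\chi(i+k)$. Therefore
$$f_\omega(x)=f_0(x)+\frac1{4N^2}\sum_{k<J}\omega_k\chi(i+k).$$
The classical identity
$$\sum_i\chi(i+k)\chi(i+k')=N\mathbf 1_{k=k'}-1$$
shows that the Gram matrix of these features has least eigenvalue $1-J/N\ge\frac12$. Lemma 6 gives $\mathfrak M_m\ge cJN^{-4}\ge c'm^{-3/4}$.

*(ii)* We use orthogonal ridge sinusoids, as in Klusowski & Barron (2017). Put $k=n-1$ and $N=\max\{3,\lceil m^{1/(4k+8)}\rceil\}$. Let $x=(z/N,0)$, with $z$ uniform on $\{0,\dots,N-1\}^k$.

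Divide time into $T=kN^{k+1}$ equal intervals $I_{v,l}$, indexed by
$$v\in\{1\}\times\{0,\dots,N-1\}^{k-1},\qquad0\le l<kN^2.$$
On $I_{v,l}$, set the last row of $(W,b)$ to
$$\beta_{v,l}\operatorname{tent}_{I_{v,l}}(t)\,\frac{(Nv,\,0,\,-l)}{kN^2},\qquad\beta_{v,l}\in[0,1].$$
These weights are admissible. By positive homogeneity, the output is
$$\frac1{4T^2kN^2}\sum_{v,l}\beta_{v,l}(v\cdot z-l)_+\ \in[0,1].$$

Taking second differences gives coefficients $|c_l|\le4$ such that
$$\cos(2\pi y/N)-1=\sum_lc_l(y-l)_+\quad\text{for all integers }0\le y\le kN^2.$$
Choose $\beta_{v,l}=\frac12+\omega_vc_l/8$. We obtain $f_\omega=f_0+\eta\sum_v\omega_v\varphi_v$, where
$$\varphi_v=\frac{\cos(2\pi v\cdot z/N)-1}2,\qquad\eta=\frac1{16k^3N^{2k+4}}.$$

Every $v$ has first coordinate 1, and $N\ge3$. So the features are uncorrelated, each with variance $\frac18$. Also $c_n/\sqrt m\le\eta\le1/\sqrt m$. Lemma 6 with $J=N^{k-1}$ gives
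$$\mathfrak M_m\ge c_nm^{-1+(k-1)/(4k+8)},$$
which is the stated bound. $\square$

**Proof of Theorem 7.** Regard each feature column, over all samples and tokens, as a node in $\mathbb R^{mn}$. Regard the scores $S$ as a node in $\mathbb R^{mn^2}$. Write $\Delta$ for the difference between two parameter choices in $\Theta$.

For query and key columns $\mathsf q_c,\mathsf k_c$, the array of products over pairs of tokens satisfies
$$\|\Delta(\mathsf q_c\mathsf k_c)\|^2\le2\bar k_c^2\|\Delta\mathsf q_c\|^2+2\bar q_c^2\|\Delta\mathsf k_c\|^2 .$$
By (R1) and (R2),
$$s(S)=\sqrt{2/d_k}\,\sum_c\big(\bar k_c\,s(\mathsf q_c)+\bar q_c\,s(\mathsf k_c)\big).$$

Along the segment between two admissible score arrays, all scores are bounded in absolute value by $\bar q\bar k^T/\sqrt{d_k}$. Every attention probability on that segment is therefore at most $\chi/n$.

Let $\mathsf a_c$ be the attention average of the value column $\mathsf v_c$. By Jensen's inequality, changing only the values moves $\mathsf a_c$ by at most $\sqrt\chi\,\|\Delta\mathsf v_c\|$.

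In each row, the derivative of $\mathsf a_c$ in the score direction $\Delta S$ is the covariance of $\Delta S$ and $\mathsf v_c$ under the attention distribution. Its square is at most $\bar v_c^2\chi$ times the row average of $(\Delta S)^2$. Integrating along the segment and combining the two changes gives
$$\|\Delta\mathsf a_c\|^2\le2\chi\|\Delta\mathsf v_c\|^2+2\chi\bar v_c^2\|\Delta S\|^2.$$
Hence (R2) gives
$$s(\mathsf a_c)=\sqrt{2\chi}\,\big(s(\mathsf v_c)+\bar v_c\,s(S)\big),$$
and $\|\mathsf a_c\|\le\bar v_c$.

The projections, skip connections and feed-forward sublayers are handled as in Theorem 3. The vector $r$ bounds the current tokens entrywise throughout. Taking the $p$-th coordinate of each sensitivity and multiplying by $A_p$ gives exactly the recursion for $z$ in Section 6. Finally, averaging over tokens is 1-Lipschitz for our normalized norms. So the output is a node with $\ell_p=z|w|$. $\square$
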